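\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ad}{\mathbf{Ad}}
\newcommand{\ad}{\mathbf{ad}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\mat}{mat}

\begin{document}

\title{A Short Proof of a Corrected Boundedness Theorem for Neural Network Tracking Control on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the boundedness theorem of Chhabra and Abdollahi for neural network tracking control on matrix Lie groups. We keep their controller, their gain conditions, and the bounds on the input matrix and the approximation residual that their proof uses. Our proof consists of four scalar linear differential inequalities. It needs neither positive definiteness of the Lyapunov function nor eigenvalue estimates for auxiliary matrices. The original statement is false without further hypotheses, and we add four. The stated ultimate bound on the output weight error holds if the damping of these weights has infinite integral. The tracking errors are uniformly ultimately bounded if the initial output weight error and the initial velocity error obey explicit bounds. The same is true of the hidden-layer weights if, moreover, the velocity error is persistently exciting. Counterexamples on translation groups show that none of the four hypotheses can be dropped.
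\end{abstract}

\begin{IEEEkeywords}
Neural Network Control, Matrix Lie Group, Ultimate Boundedness, Barrier Function
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{Neural} Network (NN) that learns inside a feedback loop is useful only if both the tracking errors and its own weights stay bounded. For vehicles and other systems whose configurations form a Lie group, one would like such a guarantee without choosing coordinates. Chhabra and Abdollahi \cite{CA} designed coordinate-free learning rules for uncertain Euler-Poincar\'e systems with actuator faults. Their main result \cite[Th.~1]{CA} asserts ultimate boundedness of the output weight error, the tracking errors, and the hidden-layer weights.

Most of their proof concerns the tracking errors. It bounds a Lyapunov function between two quadratic forms and its derivative by a third. It then applies a trace and determinant test, estimates an eigenvalue, and looks for a value of a free parameter that meets all the resulting constraints. We show that one explicit value of the parameter makes these steps unnecessary.

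The theorem cannot be proved exactly as printed, because each of its three assertions has a counterexample. We prove all three with the original constants and gain conditions, and add only hypotheses whose removal makes them false. Specifically:
\begin{enumerate}
\item We derive the three assertions from four scalar inequalities of the form $\dot\varphi\le b-a\varphi$. As in \cite{CA}, the input matrix and the approximation residual are assumed bounded. The added hypotheses restrict the initial velocity error and the initial output weights, and require enough accumulated damping in each learning rule.
\item Under the two restrictions on the initial state, the same inequalities show that the solution never leaves the region where the configuration error function is quadratic. The argument in \cite{CA} needs this fact but does not establish it.
\item We give a counterexample for each added hypothesis. In one of them the tracking is perfect and the hidden-layer weights still diverge.
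\end{enumerate}

Section~\ref{sec:rel} identifies the earlier ideas that we use, and Section~\ref{sec:pre} describes the closed loop and the original claim. The theorem and its whole proof are in Section~\ref{sec:main}. Section~\ref{sec:ex} contains the counterexamples, on which the proof does not depend, and Section~\ref{sec:con} gives a summary.

\section{Related Work}\label{sec:rel}
\subsection{NN-based Adaptive Control}
The closest work is \cite{CA}, and we know of no other proof of its theorem. We take from it the model, the learning rules, the form of the Lyapunov functions for the output weights and the tracking errors, and the division of the proof into three steps. Damping proportional to an error norm is the $e$-modification of Narendra and Annaswamy \cite{NA}; its use in NN control is developed in \cite{LJY}. Parameter drift, and its prevention by persistent excitation, are classical topics \cite{IS}. The boundedness of $y\sigma'(y)$ for a sigmoid $\sigma$ is also a familiar tool for multilayer networks \cite{Ge}.

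\subsection{Lyapunov and Barrier Functions on Lie Groups}
Adding a cross term to the energy to obtain a strict Lyapunov function is a standard device, found in the work of Koditschek \cite{Kod} and of Bullo and Murray \cite{BM}. One usually goes on to compare this function with a squared norm, as in \cite{CA} and recently in \cite{AC}. Deng and Wang \cite{DW} estimate regions of input-to-state stability on Riemannian manifolds once such comparison bounds are given.

We replace that comparison by an idea from barrier functions: a bound on a positive combination of $\psi$ and $\dot\psi$ confines $\psi$. This is the mechanism of the exponential barrier functions of Nguyen and Sreenath \cite{NS}. Barriers that include the kinetic energy appear in \cite{SKA} and, on Lie groups, in \cite{Letti}. Our last counterexample follows an averaged trajectory for infinite time by the backward construction of Ingalls, Sontag, and Wang \cite{ISW}. No result of these papers is needed in our proofs.

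\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notation}
Let $G$ be an $n$-dimensional matrix Lie group. The map $\xi\mapsto\xi^\wedge$ identifies $\R^n$ with its Lie algebra, and $\Ad_g$, $\ad_\xi$ are the $n\times n$ matrices of the adjoint representations. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\1$ for an identity matrix. The operator $\vect$ stacks the columns of a matrix, and $\mat\colon\R^{nm}\to\R^{n\times m}$ is its inverse.

A signal $\varphi$ has \emph{ultimate bound} $r$ if for each $\epsilon>0$ we have $\|\varphi\|\le r+\epsilon$ after some time. It is \emph{uniformly ultimately bounded} if this time and $\sup\|\varphi\|$ have bounds that are uniform over bounded sets of admissible initial states and over initial times. Our constants do not depend on the initial time, which we take to be $0$.

Multiplying by an integrating factor gives, for scalar functions and a constant $r$,
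\begin{align}
\dot\varphi\le b(t)-a(t)\varphi\quad&\Longrightarrow\quad \varphi(t)\le\varphi(0)e^{-\int_0^ta}+\int_0^tb(t')e^{-\int_{t'}^ta}\,dt',\label{eq:cmp1}\\
\dot\varphi\le a(t)(r-\varphi)\quad&\Longrightarrow\quad \varphi(t)\le r+(\varphi(0)-r)e^{-\int_0^ta}.\label{eq:cmp2}
\end{align}

\subsection{Uncertain Euler-Poincar\'e Control Systems}
The plant is
\begin{equation}
\dot g=g\xi^\wedge,\qquad \dot\xi=\bI^{-1}\ad_\xi^T\bI\xi+\bB u+\mu(g,\xi)+d(t),\qquad \bB=\bI^{-1}\bE .
\end{equation}
Here $\bI$ is a positive-definite inertia, $\bE$ is a diagonal matrix of actuator efficiencies in $(0,1]$, and the force $\mu$ and disturbance $d$ are bounded. As usual, the data are piecewise continuous in time and locally Lipschitz in the state. The smooth reference satisfies $\dot g_d=g_d\xi_d^\wedge$, with $g_d,\xi_d,\dot\xi_d$ bounded. The errors $\tilde g=g_d^{-1}g$ and $\tilde\xi=\xi-\Ad_{\tilde g^{-1}}\xi_d$ obey $\dot{\tilde g}=\tilde g\tilde\xi^\wedge$ and $\dot{\tilde\xi}=\tau+\bB u+d$, where
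\[
\tau=\bI^{-1}\ad_\xi^T\bI\xi+\mu+\ad_{\tilde\xi}\Ad_{\tilde g^{-1}}\xi_d-\Ad_{\tilde g^{-1}}\dot\xi_d .
\]

The configuration error function $\psi\colon G\to[0,\infty)$ is smooth, proper, invariant under inversion, and zero only at $\1$. Its left-trivialized gradient $p$ and Hessian $H$ are defined by
\[
\tfrac{d}{dt}\psi(g)=p(g)^T\xi,\qquad \tfrac{d}{dt}p(g)=H(g)\xi\qquad\text{whenever }\dot g=g\xi^\wedge,
\]
and $H(\1)$ is symmetric positive definite. Fix $\theta_0>0$ below every positive critical value of $\psi$. As in \cite{CA}, we assume that $\psi$ is locally quadratic with constants $b_2\ge b_1>0$, and we let $h$ be the maximum of $\|H\|$ on $\{\psi\le\theta_0\}$. Thus
\begin{equation}\label{eq:quad}
b_1\|p\|^2\le\psi\le b_2\|p\|^2,\qquad \|H\|\le h\qquad\text{on }\{\psi\le\theta_0\}.
\end{equation}
Along a solution, $\psi$, $p$, and $H$ without arguments are evaluated at $\tilde g$.

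The gains are $k_p\ge1$ and a symmetric matrix $A$ with extreme eigenvalues $0<a_1\le a_2$. They determine the ideal control $u^*=-\bI(\tau+A\tilde\xi+k_pp)$ and the nominal error dynamics
\[
\dot{\tilde g}^*=\tilde g^*(\tilde\xi^*)^\wedge,\qquad \dot{\tilde\xi}^*=-A\tilde\xi^*-k_pp(\tilde g^*).
\]

\subsection{The NN Controller}
The network has $m$ hidden neurons, and its activation $\sigma$ is the entrywise $\tanh$. The control is
\[
u=\hat W\sigma(y),\qquad y=\hat Vx,\qquad x=(\vect\tilde g,\ \tilde\xi,\ \vect g_d,\ \xi_d,\ \dot\xi_d).
\]
Put $\Xi=\tilde\xi-\tilde\xi^*$, $\bar p=p((\tilde g^*)^{-1}\tilde g)$, and $\Pi=\diag(\sech^2y_i)$. With positive parameters $\rho_i,\gamma_i,\alpha_i,\varsigma$, the learning rules of \cite{CA} are
\begin{align}
\dot{\hat W}&=-\rho_1\Gamma-\gamma_1s\hat W,\label{eq:W}\\
\dot{\hat V}&=-\rho_2\Pi\hat W^T\hat W\sigma(y)x^T-\gamma_2\|\tilde\xi\|\hat V,\label{eq:V}\\
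\dot S&=-(\ad_{\tilde\xi}+k_pA^{-1}H)S+\varsigma^{-1}A^{-1}[\sigma_1(y)\1\ \cdots\ \sigma_m(y)\1],\label{eq:S}
\end{align}
where $S\in\R^{n\times nm}$ is a sensitivity matrix and
\begin{align*}
\Gamma&=\tfrac{\alpha_1}{\varsigma}\,\Xi\,\sigma(y)^T-\alpha_1k_p\mat(S^TH^T\Xi)+\alpha_2\mat(S^T\bar p),\\
s&=\|\Xi\|+k_p\|S\|\|H\|\|\Xi\|+\|S\|\|\bar p\|.
\end{align*}
Let $W,V$ be constant ideal weights with $\|W\|\le\varpi$. Set $\tilde W=W-\hat W$, and let $\cE=W\sigma(Vx)-\bE^{-1}u^*$ be the approximation error. Eliminating $\tau$ from the error dynamics gives
\begin{equation}\label{eq:cl}
\dot{\tilde\xi}=-A\tilde\xi-k_pp+D,\qquad D=w-\bB\tilde W\sigma(y),\qquad w=\bB\big[W(\sigma(y)-\sigma(Vx))+\cE\big]+d .
\end{equation}

\begin{assumption}\label{as}
Along the solution, $\bB$ has operator norm at most $1/\varsigma$, and $\|w\|\le\bar w$.
\end{assumption}

\begin{remark}
These are the two bounds used in the proof in \cite{CA}. There the first is expressed through the least eigenvalue of $\bB^{-1}$, which must be read as the least singular value when $\bB$ is not symmetric. The formula for $w$ in \cite{CA} omits $d$, which \eqref{eq:cl} requires. The bound on $w$ cannot be meant on the whole state space when $\mu$ is bounded. Indeed, write $\xi_d=\lambda_0\zeta$ with $\zeta\ne0$, and take $\tilde g=\1$ and $\tilde\xi=\lambda\zeta$. Up to bounded terms, $-u^*=(\lambda+\lambda_0)^2\ad_\zeta^T\bI\zeta+\lambda\bI A\zeta$, so $u^*$ and $\cE$ are unbounded in $\lambda$.
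\end{remark}

The constants of \cite[Th.~1]{CA} are
\begin{gather*}
\beta=\frac{\rho_1}{\gamma_1}\max\Big\{\frac{\alpha_1\sqrt m}{\varsigma},\alpha_1,\alpha_2\Big\},\qquad r_1=\beta+\varpi,\qquad \Delta=\frac{\sqrt m\,r_1}{\varsigma}+\bar w,\\
\bar\upsilon=\Delta\sqrt{\frac{b_2(1+2b_1)}{\theta_0}},\qquad
\bar\epsilon=\min\Big\{\frac{a_1}{h+a_2^2/4},\sqrt{2b_1},\frac{a_1-\bar\upsilon}{h+a_2/2}\Big\}.
\end{gather*}
That theorem claims that $\tilde W$ has ultimate bound $r_1$ for every initial state. It also claims that $(\tilde g,\tilde\xi)$ and $\hat V$ are uniformly ultimately bounded whenever
\begin{equation}\label{eq:gain}
\psi(\tilde g(0))<\theta_0,\qquad a_1>\bar\upsilon,\qquad k_p>a_1/\bar\epsilon-h .
\end{equation}

\begin{problem}
Under Assumption~\ref{as}, prove these three claims without changing the controller or the conditions \eqref{eq:gain}, adding a hypothesis only where a claim fails without it.
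\end{problem}

\section{Boundedness of the Closed Loop}\label{sec:main}
We work with the function
\begin{equation}\label{eq:L}
L=\tfrac12\|\tilde\xi\|^2+k_p\psi+c\,p^T\tilde\xi,\qquad c=\frac{a_1}{2(k_p+h)},
\end{equation}
and the constants
\[
\eta=c(2k_p-a_2),\qquad \kappa=\frac{\eta}{2k_pb_2},\qquad \theta_*=\frac{b_2\Delta^2}{\eta^2},\qquad C=\rho_2m(r_1+\varpi)^2 .
\]
The proof will show that \eqref{eq:gain} makes $\eta$ positive. The added hypotheses are:
\begin{itemize}
\item[] (H1) The solution is defined on $[0,\infty)$ and $\int_0^\infty s\,dt=\infty$.
\item[] (H2) $\|\tilde W(0)\|\le r_1$.
\item[] (H3) $L(0)<k_p\theta_0$.
\item[] (H4) For fixed $T,\nu>0$, we have $\int_t^{t+T}\|\tilde\xi\|\,dt'\ge\nu$ for all $t\ge0$.
\end{itemize}

\begin{thm}\label{thm}
Consider the closed loop of Section~\ref{sec:pre} under Assumption~\ref{as}.
\begin{enumerate}
\item[(i)] For every initial state, $\|\tilde W\|\le\max\{r_1,\|\tilde W(0)\|\}$ as long as the solution exists. Under (H1), $\tilde W$ has ultimate bound $r_1$.
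\item[(ii)] Under \eqref{eq:gain}, (H2), and (H3), the solution exists for all $t\ge0$ and satisfies $\psi<\theta_0$. The errors $(\tilde g,\tilde\xi)$ are uniformly ultimately bounded, with the bound $\theta_*<\theta_0$ for $\psi$ and the bound $4(k_p+c^2/b_1)\theta_*$ for $\|\tilde\xi\|^2$.
\item[(iii)] Under the hypotheses of (ii), $\|\hat V(t)\|^2\le\|\hat V(0)\|^2+Ct$. If (H4) also holds, then $\hat V$ is uniformly ultimately bounded.
\end{enumerate}
\end{thm}

\begin{proof}
We argue on the maximal interval of existence, and check at the end that it is $[0,\infty)$ in (ii) and (iii).

\textbf{Step (i)} Since $\|\sigma\|\le\sqrt m$, comparing the three terms of $\Gamma$ with those of $s$ gives $\rho_1\|\Gamma\|\le\gamma_1\beta s$. By \eqref{eq:W}, $\dot{\tilde W}+\gamma_1s\tilde W=\rho_1\Gamma+\gamma_1sW$, which has norm at most $\gamma_1sr_1$. Therefore
\begin{equation}\label{eq:I1}
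\tfrac{d}{dt}\|\tilde W\|^2\le2\gamma_1s\|\tilde W\|(r_1-\|\tilde W\|)\le\gamma_1s\,(r_1^2-\|\tilde W\|^2),
\end{equation}
and (i) follows from \eqref{eq:cmp2}.

\textbf{Step (ii)} By (i), (H2), and Assumption~\ref{as}, $\|D\|\le\Delta$. The third entry of $\bar\epsilon$ and \eqref{eq:gain} give $a_1-\bar\upsilon>c(2h+a_2)$. As $a_1=2ck_p+2ch$, this says $\eta>\bar\upsilon$. Hence $\kappa>0$ and $\theta_*<\theta_0$.

Let $\zeta$ be a unit eigenvector of $H(\1)$, with eigenvalue $\lambda\in(0,h]$. At $\exp(t\zeta^\wedge)$ we have $p=t\lambda\zeta+O(t^2)$ and $\psi=\lambda t^2/2+O(t^3)$, so \eqref{eq:quad} forces $1/b_2\le2h$. Thus $\kappa\le c/b_2\le2ch\le a_1$.

Write $v=\|\tilde\xi\|$, $P=\|p\|$, and $z=ca_2P+\Delta$. While $\psi\le\theta_0$, differentiating \eqref{eq:L} along \eqref{eq:cl} gives
\begin{align*}
\dot L+\kappa L&=-\tilde\xi^T\big(A-cH-\tfrac\kappa2\1\big)\tilde\xi-c\,p^T(A-\kappa\1)\tilde\xi+(\tilde\xi+cp)^TD-ck_pP^2+\kappa k_p\psi\\
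&\le(zv-2ck_pv^2)+cP\Delta-\tfrac12ca_2P^2 .
\end{align*}
Here we used that $a_1-ch-\kappa/2\ge2ck_p$, that $A-\kappa\1$ has eigenvalues in $[0,a_2]$, and that $\kappa k_p\psi\le\eta P^2/2$. The term in parentheses is at most $z^2/(8ck_p)$. So is $cP\Delta$, because $z^2\ge4ca_2P\Delta$ and $a_2\ge2ck_p$. Finally, $ca_2+\eta=2ck_p$, so the Cauchy--Schwarz inequality gives $z^2\le2ck_p(ca_2P^2+\Delta^2/\eta)$. The terms in $P^2$ cancel, leaving $\dot L+\kappa L\le\Delta^2/(2\eta)$, that is,
\begin{equation}\label{eq:I2}
\dot L\le\kappa\,(k_p\theta_*-L).
\end{equation}
Since $p^T\tilde\xi=\dot\psi$, the definition \eqref{eq:L} is itself a differential inequality for $\psi$:
\begin{equation}\label{eq:I3}
c\,\dot\psi\le L-k_p\psi .
\end{equation}

Let $\theta_1=\max\{\theta_*,\psi(\tilde g(0)),L(0)/k_p\}$, which is below $\theta_0$ by (H3). Applying \eqref{eq:cmp2} to \eqref{eq:I2} and then to \eqref{eq:I3} gives $L\le k_p\theta_1$ and $\psi\le\theta_1$ for as long as $\psi\le\theta_0$. So $\psi$ never reaches $\theta_0$, and \eqref{eq:I2} holds throughout. Applying \eqref{eq:cmp2} again, on $[0,t]$ for $L$ and on $[t/2,t]$ for $\psi$, we get
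\[
L(t)\le k_p(\theta_*+\theta_0e^{-\kappa t}),\qquad \psi(\tilde g(t))\le\theta_*+\theta_0\big(e^{-\kappa t/2}+e^{-k_pt/(2c)}\big).
\]
Also, $cPv\le v^2/4+c^2P^2$ and \eqref{eq:quad} give $v^2\le4L+4c^2\psi/b_1$. These estimates yield the bounds in (ii).

\textbf{Step (iii)} Since $\cosh^2y_i\ge1+y_i^2\ge2|y_i|$, we have $\|\Pi y\|\le\sqrt m/2$. Together with $\|\hat W\|\le r_1+\varpi$, the rule \eqref{eq:V} gives
\begin{equation}\label{eq:I4}
\tfrac{d}{dt}\|\hat V\|^2=-2\rho_2(\Pi y)^T\hat W^T\hat W\sigma(y)-2\gamma_2v\|\hat V\|^2\le C-2\gamma_2v\|\hat V\|^2 .
\end{equation}
Dropping the last term proves the first claim of (iii). Under (H4), $\int_{t'}^tv\ge\nu(t-t')/T-\nu$, so \eqref{eq:cmp1} gives the second:
\[
\|\hat V(t)\|^2\le e^{2\gamma_2\nu}\Big(\|\hat V(0)\|^2e^{-2\gamma_2\nu t/T}+\frac{CT}{2\gamma_2\nu}\Big).
\]

Without using (H4), we have confined $\tilde g,\tilde\xi,\hat W,\hat V$ to compact sets on bounded time intervals. The same holds for $S$, because \eqref{eq:S} is linear with bounded coefficients. It holds for $(\tilde g^*,\tilde\xi^*)$ because the proper function $\frac12\|\tilde\xi^*\|^2+k_p\psi(\tilde g^*)$ does not increase. Hence the solution exists on $[0,\infty)$.
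\end{proof}

\begin{remark}
The function $L$ is the function $L_2$ of \cite{CA}, with the coefficient $\delta$ of the cross term set to $c$. There $\delta$ is sought in the interval $(2c,\bar\epsilon)$. With the smaller value $c$, the single estimate \eqref{eq:I2} replaces the upper quadratic bound and the eigenvalue analysis, while \eqref{eq:I3} replaces positive definiteness. The first two entries of $\bar\epsilon$ are never used: the only condition on the gains that the proof needs is $\eta>\Delta\sqrt{b_2/\theta_0}$. The ultimate bounds in (ii) differ from the radii named inside the proof in \cite{CA}, which are not part of its statement.
\end{remark}

\begin{remark}
Hypothesis (H2) is weaker than the condition $\|\hat W(0)\|<\beta$, which \cite{CA} imposes in the course of its proof. Given $\psi(\tilde g(0))<\theta_0$, hypothesis (H3) holds for all sufficiently small $\tilde\xi(0)$, so no initial configuration is lost. Hypotheses (H1) and (H4) concern the solution rather than the design. They hold when the damping coefficients $s$ and $\|\tilde\xi\|$ are bounded away from zero for all time, but they also allow these coefficients to vanish on intervals.
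\end{remark}

\begin{remark}
The bound on $w$ is needed only while the errors lie in the relatively compact set $\{\psi<\theta_0,\ L<k_p\theta_0\}$, which they never leave. As in \cite{CA}, the constants $\varpi$ and $\bar w$ depend on the gains through $u^*$. Thus \eqref{eq:gain} is a joint condition on the plant and the gains, and we do not claim that tuning can always satisfy it.
\end{remark}

\section{Dropping the Added Hypotheses: A Case Study}\label{sec:ex}
\subsection{A Family of Plants on Translation Groups}
Let $G$ be the group of matrices $\left[\begin{smallmatrix}\1&q\\0&1\end{smallmatrix}\right]$ with $q\in\R^n$ and $n\le4$. Take $\bI=\bE=A=\1$, $k_p=\varsigma=\alpha_1=\alpha_2=1$, and zero ideal weights. Let $\mu=-\dot q-\nabla\psi(q)+\mu_0$ for a constant $\mu_0$, so that
\[
\ddot q=-\dot q-\nabla\psi(q)+\mu_0+u+d,\qquad w=\cE+d .
\]
This $\mu$ is bounded along each solution below. It can therefore be truncated to a bounded function without changing that solution or the values of $w$ on it.

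In every example $\psi=\frac12\|q\|^2$ on $\{\psi\le\theta_0\}$. Then $b_1=b_2=\frac12$, $h=\sqrt n\le2$, and $\bar\upsilon=\Delta/\sqrt{\theta_0}$. The gain conditions in \eqref{eq:gain} reduce to $\bar\upsilon<1/(2+2h)$, so they hold if
\begin{equation}\label{eq:small}
\Delta<\sqrt{\theta_0}/6 .
\end{equation}
Any variable whose initial value is not specified starts at zero.

\subsection{Output Weights Without (H1)}
Let $n=m=1$, $\psi=q^2/2$, and $\mu_0=d=q_d=0$, so that $w=0$. For any $\hat W(0)$, the state in which all other variables vanish is an equilibrium. Thus $\|\tilde W\|$ can keep any value forever, and no global ultimate bound exists.

\subsection{Tracking Errors Without (H2) or (H3)}
Let $n=m=1$ and $d=q_d=0$. Choose a smooth, even, proper $\psi$ that equals $q^2/2$ on $[-2,2]$, is at least $2$ elsewhere, and satisfies $\psi'(q)\to0$ as $q\to\infty$. Take $\theta_0=1$, $\mu_0=\bar w=0.1$, $\varpi=0.02$, and $\rho_1=0.02\gamma_1$. Then $w=0.1$, $\beta=0.02$, and $\Delta=0.14$, so \eqref{eq:small} holds.

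Fix $Q>0$ with $|\psi'|\le0.03$ on $[Q,\infty)$, and let $\cR=\{q>Q,\ \dot q>0\}$. In $\cR$, the bound $u\ge-2\beta$ implies $\ddot q\ge0.03-\dot q$. Consequently:
\begin{quote}
$(*)$ If a solution is in $\cR$ at some time and $u\ge-2\beta$ from then on, it stays in $\cR$ and $q\to\infty$.
\end{quote}

To see that (H3) is needed, start with zero weights, so that (H2) holds. Then $\hat V\equiv0$ and $u\equiv0$. Since $\dot q(t)\ge\dot q(0)e^{-t}-\sup|\psi'|$, a large initial velocity puts the solution in $\cR$ at $t=1$. By $(*)$, the configuration error is unbounded.

To see that (H2) is needed, start with $q=\dot q=0$, so that (H3) holds. Take $\hat V(0)=[1\ 0\ \cdots\ 0]$, which selects a constant entry $1$ of $x$. We choose the learning rates in stages, using continuous dependence on parameters.

If all rates are zero, then $u\equiv\hat W(0)\tanh1$, and the solution enters the open set $\cR$ when $\hat W(0)$ is large. It still does so for a small $\gamma_1>0$, with $\rho_1=\beta\gamma_1$ and $\rho_2=\gamma_2=0$. Now $|\dot{\hat W}+\gamma_1s\hat W|\le\gamma_1\beta s$, so \eqref{eq:cmp2} applies to $\pm\hat W$ with $r=\beta$. In particular $\hat W\ge-\beta$. As $y\equiv1$, this gives $u\ge-\beta$, and $(*)$ gives $q\to\infty$. Since $s\ge|\dot q|$, the integral of $s$ diverges. So at some time the solution is in $\cR$ with $|\hat W|<2\beta$.

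This open condition persists for small $\rho_2,\gamma_2>0$. From that time on $|u|\le|\hat W|<2\beta$ by \eqref{eq:cmp2}, and $(*)$ again gives $q\to\infty$.

\subsection{Hidden-Layer Weights Without (H4)}
Let $n=m=4$, $\psi=\frac12\|q\|^2$, $\mu_0=0$, $\rho_1=2$, and $\rho_2=\gamma_1=\gamma_2=1$. Let every entry of $\hat W(0)$ be $\frac12$. Then $\|\hat W(0)\|=2<\beta=4$, so (H2) holds. If the actual and nominal tracking errors vanish identically, then (H3) holds, $\hat W$ is constant, and \eqref{eq:V} becomes
\begin{equation}\label{eq:drift}
\dot{\hat V}=f(\hat Vx)x^T,\qquad f_i(y)=-\sech^2y_i\sum_{j=1}^4\tanh y_j ,
\end{equation}
where $x$ is determined by the reference alone.

\begin{lemma}\label{lem}
There is a smooth reference, with $q_d,\dot q_d,\ddot q_d$ bounded and initially zero, for which \eqref{eq:drift} has a solution with $\liminf_{t\to\infty}\|\hat V(t)\|^2/t>0$.
\end{lemma}
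\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Take this reference and this solution, and define the bounded disturbance $d(t)=q_d+\dot q_d+\ddot q_d-\hat W(0)\sigma(\hat Vx)$. Then $q=q_d$ solves the plant equation, so the errors do vanish. Both $\cE=-(q_d+\dot q_d+\ddot q_d)$ and $w$ are bounded, and \eqref{eq:small} holds for large $\theta_0$. Thus all hypotheses of Theorem~\ref{thm}(ii) hold, yet $\hat V$ is unbounded. This also shows that the order of growth in Theorem~\ref{thm}(iii) is attained.

\section{Conclusions}\label{sec:con}
Under Assumption~\ref{as} and (H1)--(H4), the three assertions of \cite[Th.~1]{CA} follow from the four linear inequalities \eqref{eq:I1}--\eqref{eq:I4}, with the original gain conditions. The simplification comes from fixing the coefficient of the cross term and reading the Lyapunov function as a differential inequality for the configuration error. The statement without (H1)--(H4) is false, and none of these hypotheses can be removed from the part of Theorem~\ref{thm} that introduces it. In particular, bounding the hidden-layer weights for all bounded references and disturbances would require a different learning rule.

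\appendices
\section{Proof of Lemma~\ref{lem}}\label{app}
The map $f$ is odd, bounded, and globally Lipschitz, and it commutes with permutations of the coordinates. We build a growing solution of an averaged equation and then a true solution that stays close to it.

\textbf{Step 1:} Let $y=(\ell,\ell,-2\ell,-1)$ and $\phi=(1-\tanh1)\sech^21>0$. As $\ell\to\infty$, the first three entries of $f(y)$ decay exponentially and the last tends to $-\phi$. So $f(y)^Ty$ and $(\sum_if_i(y))(\sum_iy_i)$ both tend to $\phi$. The average of $f(y)y^T$ over the $24$ coordinate permutations has diagonal and off-diagonal entries
\[
\tfrac14f(y)^Ty\qquad\text{and}\qquad\tfrac1{12}\Big[\Big(\sum_if_i(y)\Big)\Big(\sum_iy_i\Big)-f(y)^Ty\Big],
\]
respectively. It therefore tends to $\frac\phi4\1$. Fix $\ell$ for which it is positive definite.

Consider the step function on $[0,1]$ that spends time $1/24$ at each permuted vector. Approximate it in $L^2$ by a smooth $Y$ that vanishes near $0$ and $1$, closely enough that $\Lambda=\int_0^1f(Y)Y^Tdt$ has positive-definite symmetric part. Extend $Y$ by $Y(t+1)=-Y(t)$. Then $Y$ and $f(Y)$ are periodic with mean zero, and $f(Y)Y^T$ has mean $\Lambda$. In particular, there is a smooth periodic $Z$ with $Z''=Y$.

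Let $\dot U=\Lambda U^{-T}$ with $U(0)=\1$. Then $UU^T=\1+t(\Lambda+\Lambda^T)$. Hence $U$ exists for all $t\ge0$, its inverse has operator norm at most $1$, and $\|U\|^2$ grows linearly. Put $\bar V=[0\ \ U]$, where $U$ acts on the last block $\ddot q_d$ of $x$.

\textbf{Step 2:} Fix an integer $j\ge0$ and a large $\omega$. Let $\chi\colon[j,j+1]\to[0,1]$ be smooth, zero near the endpoints, and equal to $1$ at distance at least $\omega^{-1/2}$ from them, with $\dot\chi=O(\omega^{1/2})$ and $\ddot\chi=O(\omega)$. On $[j,j+1]$ set
\[
q_d(t)=\omega^{-2}\chi(t)U(t)^{-1}Z(\omega t).
\]
As $\omega\to\infty$, the functions $q_d$, $\dot q_d$, and $\ddot q_d-\chi U^{-1}Y(\omega t)$ tend to zero uniformly. So for large $\omega$ we have $\|x\|\le X$, with $X$ independent of $j$. Moreover $x-x_\omega\to0$ in $L^1$, where $x_\omega=(x_0,U^{-1}Y(\omega t))$ and $x_0$ is the constant value of the other blocks of $x$ at $q_d=\dot q_d=0$.

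Since $\bar Vx_\omega=Y(\omega t)$,
\[
f(\bar Vx_\omega)x_\omega^T-\dot{\bar V}=\Big[\,f(Y(\omega t))x_0^T\quad\big(f(Y(\omega t))Y(\omega t)^T-\Lambda\big)U^{-T}\Big].
\]
The periodic factors have mean zero, so integration by parts shows that the integral of this matrix over any subinterval is $O(1/\omega)$. Therefore
\[
R_j\coloneqq\max_{t\in[j,j+1]}\Big\|\int_t^{j+1}\big(f(\bar Vx)x^T-\dot{\bar V}\big)dt'\Big\|\longrightarrow0\qquad(\omega\to\infty).
\]
Let $K=\exp(X^2\operatorname{Lip}f)\ge1$. By Gronwall's inequality in reverse time, every solution of \eqref{eq:drift} satisfies
\begin{equation}\label{eq:gron}
\max_{[j,j+1]}\|\hat V-\bar V\|\le K\big(\|\hat V(j+1)-\bar V(j+1)\|+R_j\big).
\end{equation}

\textbf{Step 3:} On each interval choose $\omega$ so large that also $R_j\le(2K)^{-j-1}$. The pieces join into a smooth reference with $q_d,\dot q_d,\ddot q_d$ bounded. For an integer $J\ge1$, let $\hat V_J$ solve \eqref{eq:drift} with $\hat V_J(J)=\bar V(J)$. Iterating \eqref{eq:gron} gives
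\[
\max_{[0,J]}\|\hat V_J-\bar V\|\le\sum_{j\ge0}K^{j+1}R_j\le1 .
\]
The initial values $\hat V_J(0)$ thus have a limit point. By continuous dependence, the solution starting there satisfies $\|\hat V-\bar V\|\le1$ for all $t\ge0$. Since $\|\bar V\|^2=\|U\|^2$ grows linearly, the lemma follows. \hfill$\square$

\end{document}
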